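# The Exact Time to Learn a Frequency from Input of Discontinuous Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basri et al. (2020) proved that, in the Neural Tangent Kernel (NTK) model of a two-layer network, a sinusoid of frequency $\kappa$ is learned to a fixed accuracy in $\tilde O(\kappa^2/p^*)$ iterations. Their data has a piecewise constant density on the circle, with minimum $p^*$. We determine the number of iterations as a function of both the frequency and the accuracy $\delta$, up to a factor that tends to one as $\delta\to0$, uniformly in $\kappa$. The result holds on every sphere $\mathbb S^{d-1}$, for shallow and deep ReLU networks, and for densities of bounded variation that have jumps and are bounded above and below. For non-degenerate targets the time is of order $\kappa^d\big(\log(1/\delta)+(\kappa\delta^2)^{-d/(2d+1)}\big)$. The minimal density governs training only until the error reaches about $\kappa^{-1/2}$. After that the error decays as a power of time, with a coefficient that is an integral over the jumps of the density. We also find the additional error caused by a finite training set.

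## 1 Introduction

How long must an over-parameterized network be trained to fit a given frequency to a given accuracy? Gradient descent (GD) fits low frequencies first (Rahaman et al., 2019; Xu et al., 2020), and for uniform data the NTK model quantifies this. A spherical harmonic of degree $\kappa$ on $\mathbb S^{d-1}$ is an eigenfunction of the kernel with eigenvalue $\lambda_\kappa\asymp\kappa^{-d}$. Its error decays exponentially, and accuracy $\delta$ is reached after order $\kappa^d\log(1/\delta)$ iterations.

For non-uniform data the harmonics are no longer eigenfunctions. The main theorem of Basri et al. (2020, Theorem 1) bounds the time by $\tilde O(\kappa^2/p^*)$ for two-layer networks and piecewise constant densities on the circle. Their experiments suggest $O(\kappa^d/p^*)$ in higher dimension and for deep networks. Their proof hides a factor $\log(\kappa/\delta)$ and applies once $\kappa\gtrsim\delta^{-2}$. This leaves open what the true time is, and whether its dependence on $\delta$ remains logarithmic.

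We answer both questions. With learning rate $\eta$, the number of iterations $t(\delta)$ satisfies
$$
\eta\,t(\delta)=(1+o(1))\max\left\{\frac{\log(1/\delta)}{p^*\lambda_\kappa},\ \Big(\frac{Q}{\lambda_\kappa^2\delta^2}\Big)^{\frac d{2d+1}}\right\}\qquad(\delta\to0)\tag{1}
$$
for two-layer networks in every dimension. This holds uniformly in $\kappa$, under a non-degeneracy condition on the target. The constant $Q$ is an explicit integral over the set where the density jumps. For deep networks the same law holds with modified constants, which couple each point to its antipode. We derive (1) from a two-term formula for the error, and we extend that formula by a third term to finite training sets.

These results have three consequences. First, the factor $\log\kappa$ in the earlier bound can be removed, and $1/p^*$ enters with an exact constant. Second, the restriction $\kappa\gtrsim\delta^{-2}$ is necessary up to logarithms. On the circle, accuracy $1/\kappa$ takes order $\kappa^{12/5}$ iterations. Third, a single jump in the density, however small, turns exponential convergence into a power law, even for an analytic target.

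## 2 Prior work

The NTK was introduced by Jacot et al. (2018), and Arora et al. (2019) related its eigen-system to the convergence of GD. Its spectrum under uniform data was studied by Basri et al. (2019), Bietti and Mairal (2019) and Geifman et al. (2020). Bietti and Bach (2021) found the leading asymptotics for deep networks, including their dependence on parity. Our Lemma 1 is their result with a remainder estimate, and we follow their method.

For non-uniform data the closest work is Basri et al. (2020). Yu et al. (2023) reweight the loss by a quadrature rule, which restores the uniform dynamics. Li et al. (2024) determine eigenvalue decay on general domains. Wang and Gu (2026) bound learning times of frequencies in finite-dimensional linear models. These works do not give the time jointly in $\kappa$ and $\delta$. The idea that a kernel method acts locally, at a scale set by the density, goes back at least to Silverman (1984), and it underlies the first term of our formula.

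Velikanov and Yarotsky (2021) derived power laws for the NTK loss, with a surface integral as coefficient, for a discontinuous target and a smooth density. Here the target is smooth and the density jumps. The exponent is different, the density cannot be treated as locally constant at the surface, and we need uniformity in the frequency.

We borrow three tools: the detection of jumps by the heat semigroup (Miranda et al., 2007; Beretti and Gennaioli, 2024), Wiener–Hopf factorization (Krein, 1958), and the comparison of empirical and population kernel operators (Caponnetto and De Vito, 2007).

## 3 Preliminaries

Let $\mathbb S=\mathbb S^{d-1}$, $d\ge2$, with surface measure $dx$. We consider kernels $k(x,y)=\phi(\theta)$, where $\theta$ is the angle between $x$ and $y$. The two-layer network with bias has
$$\phi(\theta)=\tfrac1{4\pi}(1+\cos\theta)(\pi-\theta).$$
The bias-free fully connected network with $L\ge2$ hidden layers has $\phi=\Theta_L$, where $\theta_0=\theta$, $\Theta_0=\cos\theta$, and
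$$\cos\theta_j=\frac{\sin\theta_{j-1}+(\pi-\theta_{j-1})\cos\theta_{j-1}}\pi,\qquad \Theta_j=\Big(1-\frac{\theta_{j-1}}\pi\Big)\Theta_{j-1}+\cos\theta_j .$$
The operator $Kf=\int k(\cdot,y)f(y)\,dy$ multiplies harmonics of degree $\ell$ by a number $\lambda_\ell$.

**Lemma 1.** *All $\lambda_\ell$ are positive. With $C_d=2^{d-1}\pi^{d/2-1}\Gamma(d/2)$,*
$$\lambda_\ell=C_d\big(-\phi'(0)+(-1)^\ell\phi'(\pi)\big)\ell^{-d}+O(\ell^{-d-1}).$$
*For two layers, $-\phi'(0)=1/(2\pi)$ and $\phi'(\pi)=0$. For deep networks, $-\phi'(0)=L(L+1)/(2\pi)$ and $0<\phi'(\pi)\le1/(2\pi)$.*

**Densities.** The density $p$ is bounded and has bounded variation (BV), and $p^*=\operatorname{ess\,inf}p>0$. This includes positive densities that are constant on each of finitely many Lipschitz regions. We write $\Sigma_p$ for the jump set of $p$. We write $dz$ for $(d-2)$-dimensional Hausdorff measure, which on the circle is counting measure. At a jump point, $[f]=f^+-f^-$ is the difference of the one-sided limits of $f$.

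**Targets.** A *target of frequency $\kappa\ge1$* is a real, possibly random, spherical harmonic $g$ of degree $\kappa$ with
$$v(x):=\mathbb E\,g(x)^2\le1\quad\text{for all }x.$$
Examples are $\cos\kappa x$ on the circle, any harmonic bounded by one, and the *isotropic target*, a rotation-invariant Gaussian harmonic with $v\equiv1$. We set $\|f\|^2=\mathbb E\int f^2p\,dx$ and $\|f\|_2^2=\mathbb E\int f^2dx$, with the expectation over $g$ only. These norms are equivalent, and their inner products are $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_2$.

**Training.** As in Theorem 1 of Basri et al. (2020), we use the infinite-width, infinite-data model started from the zero function. With $Tf=K(pf)$, the residual after $t$ steps of GD is
$$r_t=g-u^{(t)}=(I-\eta T)^tg .$$
We fix $0<\eta\le1/\phi(0)$. The operator $T$ is self-adjoint for $\langle\cdot,\cdot\rangle$, injective, and positive with trace $\phi(0)$. Hence $0\preceq\eta T\preceq I$ and $\|r_t\|$ is non-increasing. Throughout,
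$$\lambda=\lambda_\kappa,\qquad s=\eta t,\qquad \tau=\lambda s,\qquad h=1/p,\qquad \gamma_d=\frac{\Gamma(2+1/d)}{\pi\,2^{2+1/d}} .$$
Constants $C,c>0$ and all asymptotic notation may depend on $d,k,p,\eta$, but never on $\kappa$ or on the individual target.

## 4 The error of NTK for two-layer networks under discontinuous densities

### 4.1 An explicit expression for the error

Let $c_0=C_d/(2\pi)$, so that $\lambda_\ell\sim c_0\ell^{-d}$. Define
$$B(\tau)=\int_{\mathbb S}v\,p\,e^{-2\tau p}\,dx,\qquad Q=\gamma_d\,c_0^{-1/d}\int_{\Sigma_p}v\,\big[p^{-1}\big]\big[p^{-1/d}\big]\,dz .\tag{2}$$
The two jumps have the same sign, so $Q\ge0$.

**Theorem 1.** *As $\tau\to\infty$, uniformly over all frequencies and all targets,*
$$\|r_t\|^2=(1+o(1))\,B(\tau)+(Q+o(1))\,\tau^{-2}s^{-1/d}.\tag{3}$$

The first term is the error that would remain if each point $x$ were learned separately at rate $\lambda p(x)$. The second arises because $g=T(g/(\lambda p))$. Although $g$ is smooth, its preimage under $T$ jumps wherever $p$ does, and so it contains arbitrarily high frequencies.

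The proof, in Appendices B–E, does not use the eigenfunctions of $T$. We separate the two contributions by Duhamel's formula. We then magnify the sphere by $s^{1/d}$ around each jump point, which yields a problem on the line. Solving that problem gives the product of jumps in (2).

### 4.2 Time to convergence

Let $t(\delta)$ be the first iteration with $\|r_t\|<\delta$. Call a family of targets *regular* if $Q$ is bounded away from zero on it, and the measure of $\{v<\zeta\}$ tends to zero with $\zeta$, uniformly over the family. Estimates over a regular family may depend on the family. If $\Sigma_p$ has positive $dz$-measure, the following families are regular:

- the isotropic targets of all frequencies;
- the functions $\cos\kappa x$, $\kappa\ge1$, on the circle, with the origin at a jump;
- any single target that does not vanish almost everywhere on $\Sigma_p$.

**Theorem 2.** *For every target and every $\delta\le1/2$,*
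$$t(\delta)\le C\kappa^d\Big(\log\frac1\delta+(\kappa\delta^2)^{-\frac d{2d+1}}\Big).\tag{4}$$
*Over any regular family, (1) holds uniformly as $\delta\to0$. In particular, (4) is then tight.*

In the setting of Basri et al. (2020), $g=\cos\kappa x$ and $p$ is piecewise constant with jumps at points $x_j$. There $\lambda_\kappa\sim1/(\pi\kappa^2)$. As $\kappa\to\infty$ and $\delta\to0$ at arbitrary relative rates, with $Q$ bounded below,
$$\eta\,t(\delta)\sim\max\left\{\frac{\pi\kappa^2}{p^*}\log\frac1\delta,\ \Big(\frac{\pi^2Q\kappa^4}{\delta^2}\Big)^{2/5}\right\},\qquad Q=\frac3{16\sqrt2}\sum_j\big[p^{-1}\big]_j\big[p^{-1/2}\big]_j\cos^2\kappa x_j .$$
In dimension $d$, the two terms in (1) cross at $\delta\asymp\kappa^{-1/2}(\log\kappa)^{-1-1/(2d)}$.

## 5 Deep networks

For deep networks, even and odd degrees have different constants in Lemma 1. This couples $x$ to $-x$. Put
$$c_\pm=C_d\big(-\phi'(0)\pm(-1)^\kappa\phi'(\pi)\big)>0,\qquad \mathbf C=\frac12\begin{pmatrix}c_++c_-&c_+-c_-\\c_+-c_-&c_++c_-\end{pmatrix}.$$
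Let $\mathbf h(x)=(h(x),h(-x))$, $\mathbf H=\operatorname{diag}\mathbf h$, and $S_x=c_+^{-1}\mathbf C\,\mathbf H(x)^{-1}$. Let $a_\tau(x)$ be the first entry of $e^{-\tau S_x}(1,1)^\top$. Define $q(x)=p(x)$ if $p(x)=p(-x)$, and otherwise let $q(x)$ be the smaller eigenvalue of $S_x$. Set $q^*=\operatorname{ess\,inf}q$. The ratio $q^*/p^*$ lies between $1$ and $c_-/c_+$.

The jump set $\Sigma$ of $\mathbf h$ equals $\Sigma_p\cup-\Sigma_p$ up to a null set. For $z\in\Sigma$, let $\mathbf H_z(y)=\mathbf H^\pm(z)$ for $\pm y>0$, and define
$$e(z)=\max_{\mathbf F\in H^1(\mathbb R;\mathbb R^2)}\Big\{2[\mathbf h]\cdot\mathbf F(0)-\int\mathbf F'^\top\mathbf H_z\mathbf F'\,dy-\frac1{2\pi}\int|\xi|^{2-d}\,\hat{\mathbf F}^*\mathbf C\hat{\mathbf F}\,d\xi\Big\},\tag{5}$$
where $\hat{\mathbf F}(\xi)=\int\mathbf F(y)e^{-i\xi y}dy$.

**Theorem 3.** *For deep networks, Theorems 1 and 2 hold with $q^*$ in place of $p^*$ and with*
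$$B(\tau)=\int_{\mathbb S}v\,p\,a_\tau^2\,dx,\qquad Q=\frac{\gamma_d\sin(\pi/d)}2\int_\Sigma v\,e\,dz\ \asymp\ \int_{\Sigma_p}v\,[p^{-1}]^2dz .\tag{6}$$
*If $\Sigma_p\cap-\Sigma_p$ is $dz$-null, then*
$$Q=\gamma_d\int_{\Sigma_p}v\,\big[p^{-1}\big]\,\big[\operatorname{tr}(\mathbf C^{-1}\mathbf H)^{1/d}\big]\,dz .\tag{7}$$

The trace in (7) is the sum of the $1/d$-th powers of the two eigenvalues. The two-layer kernel corresponds to $\mathbf C=c_0I$, so the appendices treat both kernels together.

## 6 Finite training sets

Now let $x_1,\dots,x_n$ be drawn from $p$, independently of each other and of $g$. Write $k_x=k(\cdot,x)$. GD on the averaged empirical loss has residual $\hat r_t=(I-\eta\hat T)^tg$, where $\hat Tf=\frac1n\sum_if(x_i)k_{x_i}$. Its test error is $\|\hat r_t\|^2$.

**Theorem 4.** *Fix $\alpha>1-1/d$, either kernel, and a regular family. As $\tau\to\infty$ with $n\ge s^\alpha$, uniformly over the family,*
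$$\|\hat r_t\|^2=(1+o_P(1))\Big(B(\tau)+Q\,\tau^{-2}s^{-1/d}+\frac Vn\Big).$$
*Here $o_P(1)$ tends to zero in probability over the sample, and*
$$V=\lambda^{-2}\int\frac{v(x)}{p(x)}\,\|(I-\eta T)^tk_x\|^2dx\ \asymp\ \tau^{-2}s^{1-1/d}.$$

In this range, the jump term dominates the sampling term exactly when $n/t\to\infty$. The proof is in Appendix F.

## 7 Conclusion

Under a discontinuous density a frequency is learned in two stages. The error first decays exponentially, at a rate set by the sparsest region. Once it reaches about $\kappa^{-1/2}$, it decays as $t^{-1-1/(2d)}$, with a coefficient set by the jumps. Depth changes the constants but not the exponents.

Our results concern the NTK model with fixed dimension, depth and density, and they require $p^*>0$. When $Q=0$, as for continuous BV densities, (3) and (4) still hold, but they do not identify the decay rate in the second stage.

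## Appendix A. Eigenvalues under the uniform distribution: proof of Lemma 1

For two layers, $\phi$ is smooth on $[0,\pi]$ and its endpoint derivatives are immediate. For deep networks,
$$1-\cos\theta_1=\frac1\pi\int_0^\theta(\pi-y)\sin y\,dy$$
is $\theta^2$ times a smooth positive function that equals $1/2$ at zero. So $\theta_1$ is smooth on $[0,\pi]$, with $\theta_1'(0)=1$, $\theta_1(\pi)=\pi/2$ and $\theta_1'(\pi)=0$. Hence all $\theta_j$ and $\Theta_j$ are smooth. The recursion gives $\Theta_j(0)=j+1$, $\Theta_j'(0)=\Theta_{j-1}'(0)-j/\pi$, and
$$\Theta_L'(\pi)=\frac1\pi\prod_{j=1}^{L-1}\Big(1-\frac{\theta_j(\pi)}\pi\Big).$$
This proves the claims about $\phi'$.

Let $u=\cos\theta$. Near $u=\pm1$, $\phi$ is a smooth function of $\sqrt{1\mp u}$. By Taylor's theorem, $\phi$ is the sum of a function in $C^{2d}[-1,1]$ and a finite combination of the functions $(1\mp u)^{j+1/2}$, $j\ge0$. The terms with $j=0$ are $\phi'(0)\sqrt{2(1-u)}-\phi'(\pi)\sqrt{2(1+u)}$.

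The $C^{2d}$ part has eigenvalues $O(\ell^{-2d})$, as one sees by applying the Laplacian $d$ times. By the Funk–Hecke and Rodrigues formulas, $(1-u)^\beta$ has eigenvalues
$$2^{\beta+d-1}\pi^{\frac{d-1}2}\,\frac{\Gamma(\beta+\frac{d-1}2)}{\Gamma(-\beta)}\,\frac{\Gamma(\ell-\beta)}{\Gamma(\ell+\beta+d-1)},$$
and $(1+u)^\beta$ has the same eigenvalues times $(-1)^\ell$. For $\beta=1/2$ the expression equals $-2^{-1/2}C_d\ell^{-d}+O(\ell^{-d-1})$. For $\beta\ge3/2$ it is $O(\ell^{-d-2})$. This proves the expansion, and hence positivity for large $\ell$.

Finally, $\pi-\arccos u$ and its primitive $\sqrt{1-u^2}+u(\pi-\arccos u)$ have non-negative Taylor coefficients, so $\phi$ does too. The monomial $u^j$ has a positive eigenvalue in degree $\ell$ if $j-\ell$ is even and non-negative, and eigenvalue zero otherwise. Thus $\lambda_{\ell+2}>0$ implies $\lambda_\ell>0$. ∎

## Appendix B. Splitting the residual

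### B.1 Functions of bounded variation

Let $\mathcal B$ be the algebra of bounded deterministic BV functions, with norm $\|f\|_{\mathcal B}=\|f\|_\infty+|\nabla f|(\mathbb S)$. It contains $p$ and $h$. We use two standard facts.

**(F1)** For $u\le1$, the kernel of $e^{u\Delta}$ on $\mathbb S$ and its gradient are bounded by $Cu^{-(d-1+j)/2}e^{-c\operatorname{dist}(x,y)^2/u}$, with $j=0$ and $j=1$ respectively. In normal coordinates magnified by $1/\epsilon$, the kernel of $e^{u\epsilon^2\Delta}$ converges in $C^1_{\rm loc}$ to the Euclidean heat kernel as $\epsilon\to0$.

**(F2)** (Ambrosio et al., 2000, Lemma 3.76 and Theorems 3.77–3.78.) Let $\mathbf f$ be a vector-valued BV function. For $dz$-almost every $z$, the functions $y\mapsto\mathbf f(\exp_z\epsilon y)$ converge in $L^1_{\rm loc}$. The limit is either a constant or, on the jump set, a step with values $\mathbf f^\pm$ on half-spaces $\{\pm y\cdot\nu>0\}$. The measure $\nabla\mathbf f$ vanishes on $dz$-null sets and equals $[\mathbf f]\otimes\nu\,dz$ on the jump set.

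For $f\in\mathcal B$ and bounded $G$, integration by parts gives
$$\epsilon^{-1}\langle(I-e^{\epsilon^2\Delta})f,G\rangle_2=\int_0^1\!\!\int_{\mathbb S}\epsilon\nabla e^{u\epsilon^2\Delta}G\cdot d(\nabla f)\,du .\tag{8}$$
By (F1), the integrand is at most $Cu^{-1/2}\|G\|_\infty$ for $\epsilon\le1$.

Let $P_\ell$ and $P_{>M}$ project onto the indicated degrees. Taking $G=f$ and $\epsilon=1/M$ in (8), and then summing over dyadic blocks, we obtain
$$\|P_{>M}f\|_2^2\le\frac CM\|f\|_{\mathcal B}^2,\qquad\sum_{\ell\le M}(1+\ell)^{2\beta}\|P_\ell f\|_2^2\le C_\beta M^{2\beta-1}\|f\|_{\mathcal B}^2\tag{9}$$
for $\beta>1/2$ and $M\ge1$. The bounds are trivial for $1/2\le M\le1$. We write $f_>=P_{>\kappa/2}f$ and $f_<=f-f_>$.

### B.2 The local dynamics

Let $\Pi_\pm$ project onto even and odd functions. Put
$$\Lambda=\Pi_++\frac{c_-}{c_+}\Pi_-,\qquad Sf=\Lambda(pf).$$
The operator $S$ acts on the pair $(f(x),f(-x))$ by the matrix $S_x$, so $a_u=e^{-uS}1$. Both $S$ and $S^{-1}$ are bounded on $\mathcal B$, and
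$$\|a_u\|_{\mathcal B}\le Ce^{-cu}.\tag{10}$$
Indeed, for $p_1,p_2\in[p^*,\|p\|_\infty]$, the matrices $c_+^{-1}\mathbf C\operatorname{diag}(p_1,p_2)$ are uniformly similar to uniformly positive definite ones. Their semigroups have norm at most $Ce^{-2cu}$. By Duhamel's formula, they have Lipschitz constant at most $Cue^{-2cu}$ in $(p_1,p_2)$. Composing with the BV map $x\mapsto(p(x),p(-x))$ gives (10).

Let $A=T/\lambda$. We measure the difference between the local and the true dynamics by
$$Df=(Sf)\,g-A(fg).$$
Since $Sh=1$ and $A(hg)=g$, we have $S^{-1}1=h$ and $Dh=0$.

**Lemma 2.** *For $f\in\mathcal B$ we can write $Df=(Sf)_>\,g+AZ$, where both $\|(Sf)_>g\|$ and $\|Z\|$ are at most $C\kappa^{-1/2}\|f\|_{\mathcal B}$.*

*Proof.* Assume $\|f\|_{\mathcal B}=1$ and let $\varphi=pf$. Then
$$Df=(\Lambda\varphi_>)g-A(h\varphi_>g)+X,\qquad X=(\Lambda\varphi_<)g-\lambda^{-1}K(\varphi_<g).$$
By (9) and $v\le1$, the functions $(\Lambda\varphi_>)g=(Sf)_>g$ and $h\varphi_>g$ have norm $O(\kappa^{-1/2})$.

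Split $\varphi_<$ into even and odd blocks $\varphi_j^\pm$, containing the degrees $i$ with $2^j\le1+i<2^{j+1}$. By (9), $\|\varphi_j^\pm\|_2\le C2^{-j/2}$. The product $\varphi_j^\pm g$ contains only degrees $\ell$ with
$$|\ell-\kappa|\le\min(2^{j+1},\kappa/2),\qquad(-1)^{\ell-\kappa}=\pm1 .$$
For these degrees Lemma 1 gives $|\lambda_\ell/\lambda-c_\pm/c_+|\le C2^j/\kappa$. Hence
$$\|X\|\le C\sum_{2^j\le2\kappa}\frac{2^{j/2}}\kappa\le C\kappa^{-1/2}.$$
Since $X$ has degree at most $3\kappa/2$, we have $X=A(\lambda hK^{-1}X)$ with $\|\lambda hK^{-1}X\|\le C\|X\|$. ∎

It follows that $\tilde D=(I+A)^{-1}D$ satisfies $\|\tilde Df\|\le C\kappa^{-1/2}\|f\|_{\mathcal B}$. By the spectral theorem,
$$\|A^me^{-uA}Df\|\le C\kappa^{-1/2}u^{-m}\|f\|_{\mathcal B}\qquad(u\ge\tfrac12,\ m=0,1,2).\tag{11}$$

**Proposition 1.** *Let $Y=h_>g$, so that $\|Y\|\le C\kappa^{-1/2}$. For $\tau\ge1$,*
$$\big\|e^{-\tau A}g-a_\tau g-Ae^{-\tau A}Y\big\|\le C\kappa^{-1/2}\tau^{-2}.$$

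*Proof.* Differentiating $e^{-(\tau-u)A}(a_ug)$ in $u$ gives
$$e^{-\tau A}g-a_\tau g=\int_0^\tau e^{-(\tau-u)A}Da_u\,du .$$
On $[\tau/2,\tau]$, write $D=\tilde D+A\tilde D$ and integrate the second term by parts. This part of the integral equals
$$\Big[e^{-(\tau-u)A}\tilde Da_u\Big]_{\tau/2}^{\tau}+\int_{\tau/2}^\tau e^{-(\tau-u)A}\tilde D(I+S)a_u\,du,$$
which is $O(\kappa^{-1/2}e^{-c\tau})$ by (10).

On $[0,\tau/2]$, integrate by parts twice using $a_u=-\partial_uS^{-1}a_u$. The boundary terms at $\tau/2$ are $O(\kappa^{-1/2}e^{-c\tau})$. The remaining terms are
$$e^{-\tau A}DS^{-1}1+Ae^{-\tau A}DS^{-2}1+\int_0^{\tau/2}A^2e^{-(\tau-u)A}DS^{-2}a_u\,du .$$
The first vanishes because $Dh=0$. The last is $O(\kappa^{-1/2}\tau^{-2})$ by (10) and (11). In the middle term, Lemma 2 gives $DS^{-2}1=Y+AZ$, and $\|A^2e^{-\tau A}Z\|\le C\kappa^{-1/2}\tau^{-2}$. ∎

## Appendix C. The contribution of the jumps

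**Proposition 2.** *Let $\epsilon=s^{-1/d}$ and $E=\frac12\int_\Sigma v\,e\,dz$. As $\kappa\epsilon\to0$, uniformly over targets,*
$$\epsilon^{-1}\langle Y,(I+sT)^{-1}Y\rangle=E+o(1).$$
*Moreover, $e(z)\asymp|[\mathbf h]|^2$.*

*Proof.* We may fix the parity of $\kappa$.

**Step 1: a convergent series.** Let $h^*=1/p^*$, $b=h^*-h$ and $R=(h^*+sK)^{-1/2}$. On $L^2(dx)$, the norm of $RbR$ is at most $\vartheta=1-p^*/\|p\|_\infty<1$. Since $p(I+sT)^{-1}=(h+sK)^{-1}=R(I-RbR)^{-1}R$,
$$\epsilon^{-1}\langle Y,(I+sT)^{-1}Y\rangle=\sum_{j\ge0}E_j,\qquad E_j=\epsilon^{-1}\langle RY,(RbR)^jRY\rangle_2 .$$

We have $\|P_{>M}Y\|_2^2\le C/M$ for all $M\ge1$. For $M\le2\kappa$ this follows from the bound on $\|Y\|$. For $M>2\kappa$ it follows from (9) and $P_{>M}Y=P_{>M}(gP_{>M/2}h)$.

Put $w(\xi)=\min(|\xi|,1)^{3/4}$ and $w_\ell=w(\epsilon(1+\ell))$. Dyadic summation gives
$$\sum_\ell w_\ell^2\|P_\ell Y\|_2^2\le C\epsilon,\tag{12}$$
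and the same holds with $h$ in place of $Y$. By Lemma 1, the multiplier of $R$ in degree $\ell$ is at most $C\min(\epsilon(1+\ell),1)$. Hence $|E_j|\le C\vartheta^j$, and it suffices to treat each $j$ separately.

**Step 2: approximation by heat operators.** Let $\rho_\pm(\xi)=(h^*+c_\pm|\xi|^{-d})^{-1/2}$, which is at most $C\min(|\xi|,1)$. Given $\zeta\in(0,1)$, there are polynomials $\chi_\pm$ with
$$\big|\rho_\pm(\xi)-(1-e^{-\xi^2})\chi_\pm(e^{-\xi^2})\big|\le\zeta\,w(\xi).\tag{13}$$
To find them, first cut $\rho_\pm$ off near zero, using $\rho_\pm=o(w)$ there. Then divide by $1-e^{-\xi^2}$ and apply the Weierstrass theorem in the variable $e^{-\xi^2}\in[0,1]$.

Put
$$\Phi=e^{\epsilon^2\Delta},\qquad\Psi=\sum_\pm\Pi_\pm\chi_\pm(\Phi),\qquad\tilde R=(I-\Phi)\Psi .$$
Let $\tilde R_\kappa$ be $\tilde R$ with $\Pi_+$ and $\Pi_-$ exchanged if $\kappa$ is odd.

Compare the multiplier of $R$ in degree $\ell$ with $\rho_\pm(\epsilon\sqrt{\ell(\ell+d-2)})$, where the sign is $(-1)^{\ell-\kappa}$. For $\ell>\epsilon^{-1/2}$ their ratio is $1+o(1)$ by Lemma 1. For $\ell\le\epsilon^{-1/2}$ both are $O(\epsilon(1+\ell))=o(w_\ell)$. So the multiplier of $R-\tilde R_\kappa$ is at most $(C\zeta+o(1))w_\ell$ in absolute value. By (12), replacing $R$ by $\tilde R_\kappa$ changes $E_j$ by at most $C_j\zeta+o(1)$. In Steps 3 and 4, constants may depend on $j$ and $\zeta$.

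**Step 3: removing the target.** For any random variable $X$ with $\mathbb EX^2=1$, the harmonic $\mathbb E[Xg]$ is bounded by one. By Bernstein's inequality on great circles it is $\kappa$-Lipschitz. Thus
$$\mathbb E|g(x)-g(y)|^2\le\kappa^2\operatorname{dist}(x,y)^2,$$
and $v$ is $2\kappa$-Lipschitz. For deterministic $f$, (F1) and Schur's test give $\|\Phi(gf)-g\Phi f\|_2\le C\kappa\epsilon\|f\|_2$. Since $g(-x)=(-1)^\kappa g(x)$, it follows that
$$\|\tilde R_\kappa(gf)-g\tilde Rf\|_2\le C\kappa\epsilon\|f\|_2 .\tag{14}$$

By (9) and (12),
$$\|h_>\|_2\le C\kappa^{-1/2},\qquad\|\tilde Rh_<\|_2\le C\epsilon\kappa^{1/2},\qquad\|\tilde Rh\|_2\le C\epsilon^{1/2}.$$
Hence $\|\tilde R_\kappa Y-g\tilde Rh\|_2\le C\epsilon\kappa^{1/2}=o(\epsilon^{1/2})$. Applying (14) to the remaining factors, the modified $E_j$ equals
$$\epsilon^{-1}\langle(I-\Phi)h,\Psi(vF)\rangle_2+o(1),\qquad F=(\tilde Rb\tilde R)^j\tilde Rh .$$

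The function $F$ is bounded uniformly in $\epsilon$, so we may apply (8). As $v$ is even and $2\kappa$-Lipschitz, (F1) shows that its commutators with $\Psi$ and with $\epsilon\nabla e^{u\epsilon^2\Delta}$ have norm $O(\kappa\epsilon)$ on $L^\infty$. With $G=\Psi F$, the modified $E_j$ therefore equals
$$\int_0^1\!\!\int_{\mathbb S}v\;\epsilon\nabla e^{u\epsilon^2\Delta}G\cdot d(\nabla h)\,du+o(1).\tag{15}$$
The target now enters only through the weight $v\in[0,1]$.

**Step 4: magnification.** Say that a uniformly bounded family $f_\epsilon$ has *profile* $\mathbf f$ at $z$ if
$$\big(f_\epsilon(\exp_z\epsilon y),\,f_\epsilon(-\exp_z\epsilon y)\big)\to\mathbf f(y)\quad\text{in }L^1_{\rm loc}.$$
Profiles respect sums and products, and the antipodal map exchanges their two components. By (F1), $\Phi$ acts on profiles as the Euclidean heat operator at time one, and $\epsilon\nabla e^{u\epsilon^2\Delta}f_\epsilon(z)\to\nabla e^{u\Delta}\mathbf f_1(0)$. We use boldface for the operators induced on profiles.

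By (F2), $h$ has a profile $\mathbf h_z$ at $|\nabla h|$-almost every $z$. Then $G$ has the profile
$$\mathbf G=\boldsymbol\Psi(\tilde{\mathbf R}\mathbf b\tilde{\mathbf R})^j\tilde{\mathbf R}\mathbf h_z,\qquad\mathbf b=h^*I-\operatorname{diag}\mathbf h_z .$$
Off $\Sigma$, $\mathbf h_z$ is constant, so $\mathbf G=0$. On $\Sigma$, these profiles depend only on $y\cdot\nu$, and we view them as functions on $\mathbb R$. By dominated convergence, (15) equals, up to $o(1)$ uniformly in $v$,
$$\int_\Sigma v\,[h]\int_0^1(e^{u\partial^2}\mathbf G_1)'(0)\,du\,dz=\int_\Sigma v\int_{\mathbb R}\big((I-e^{\partial^2})\mathbf h_z\big)_1\,\mathbf G_1\,dy\,dz .$$
The equality is (8) on the line. The map $z\mapsto-z$ preserves $v$ and $\Sigma$ and exchanges the components. Averaging over it, this expression becomes
$$\frac12\int_\Sigma v\,\big\langle\tilde{\mathbf R}\mathbf h_z,(\tilde{\mathbf R}\mathbf b\tilde{\mathbf R})^j\tilde{\mathbf R}\mathbf h_z\big\rangle_{L^2(\mathbb R;\mathbb R^2)}\,dz .\tag{16}$$

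**Step 5: summing the series.** Let $\mathbf R$ be the Fourier multiplier $\boldsymbol\rho=(h^*I+|\xi|^{-d}\mathbf C)^{-1/2}$, whose eigenvalues on $(1,\pm1)$ are $\rho_\pm$. Define $\mathbf R\mathbf h_z\in L^2$ by its transform $\boldsymbol\rho[\mathbf h]/(i\xi)$.

Both $\int w^2\xi^{-2}d\xi$ and $\int_\Sigma|[\mathbf h]|^2dz$ are finite. So by (13), replacing $\tilde{\mathbf R}$ by $\mathbf R$ changes (16) by at most $C_j\zeta$, with $C_j$ independent of $\zeta$. Letting $\zeta\to0$ and summing over $j$ proves the asymptotic formula, with $e(z)$ replaced by
$$\big\langle\mathbf R\mathbf h_z,(I-\mathbf R\mathbf b\mathbf R)^{-1}\mathbf R\mathbf h_z\big\rangle=\max_{\psi\in L^2}\big\{2\langle\mathbf R\mathbf h_z,\psi\rangle-\|\psi\|^2+\langle\mathbf R\psi,\mathbf b\mathbf R\psi\rangle\big\}.$$
Here the inner products are on the line. Since $0\preceq\mathbf R\mathbf b\mathbf R\preceq\vartheta I$, this quantity is comparable to $\|\mathbf R\mathbf h_z\|^2\asymp|[\mathbf h]|^2$.

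Finally, substitute $\hat{\mathbf F}=-\boldsymbol\rho\hat\psi/(i\xi)$. This maps $L^2$ bijectively onto those $\mathbf F\in H^1$ for which the expression in (5) is finite. It gives $\mathbf R\psi=-\mathbf F'$, $\langle\mathbf R\mathbf h_z,\psi\rangle=[\mathbf h]\cdot\mathbf F(0)$, and
$$\|\psi\|^2=h^*\int|\mathbf F'|^2dy+\frac1{2\pi}\int|\xi|^{2-d}\hat{\mathbf F}^*\mathbf C\hat{\mathbf F}\,d\xi .$$
So the maximum is $e(z)$. ∎

## Appendix D. Solving the problem on the line

**Lemma 3.** *Let $h(y)=h^\pm>0$ for $\pm y>0$, and let $\sigma(\xi)\asymp|\xi|^{-d}$ be even. Put $m=\log\frac{h^++\sigma}{h^-+\sigma}$, and assume $m-m(\infty)\in H^2(\mathbb R)$. Then*
$$\max_{F\in H^1}\Big\{2[h]F(0)-\int hF'^2dy-\frac1{2\pi}\int\sigma\xi^2|\hat F|^2d\xi\Big\}=\frac{[h]}{2\pi}\int\frac{m(\xi)}{\xi^2}\,d\xi .$$

*Proof.* Write $m-m(\infty)=\hat\psi$. Then $\psi$ is real and even, and $(1+|y|)\psi\in L^1$ by Cauchy–Schwarz. As $m(0)=0$,
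$$m=m_++m_-,\qquad m_\pm(\xi)=\int_{\pm y>0}\psi(y)(e^{-i\xi y}-1)\,dy .$$
Expanding the exponentials in convolution powers gives $e^{-m_+}=\hat\mu_+$ and $e^{m_-}=\hat\mu_-$. Here $\mu_+$ and $\mu_-$ are finite signed measures on $[0,\infty)$ and $(-\infty,0]$, with total mass one and finite first absolute moments.

Put $f_+(y)=\mu_+((y,\infty))\,1_{y>0}$, $f_-(y)=\mu_-((-\infty,y))\,1_{y<0}$, and $f=f_++f_-$. Then $f\in L^1\cap L^\infty$, and
$$1-i\xi\hat f_+=e^{-m_+},\qquad1+i\xi\hat f_-=e^{m_-}.$$
The identity $(h^++\sigma)e^{-m_+}=(h^-+\sigma)e^{m_-}$ therefore reads
$$i\xi\big(\widehat{hf}+\sigma\hat f\big)=[h].\tag{17}$$
In particular $\hat f=O(|\xi|^{d-1})$ near zero. So $\hat F=-\hat f/(i\xi)$ defines $F\in H^1$ with $F'=-f$, and the objective is finite at $F$.

Equation (17) is the Euler–Lagrange equation of this concave quadratic problem. Hence $F$ is a maximizer and the maximum is $[h]F(0)$. Finally,
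$$F(0)=\int_0^\infty f\,dy=\int y\,d\mu_+=-\int_0^\infty y\psi(y)\,dy=\frac1{2\pi}\int\frac{m(\xi)}{\xi^2}\,d\xi,$$
where the last step uses $\int(1-\cos\xi y)\,\xi^{-2}d\xi=\pi|y|$. ∎

We apply the lemma together with the identity
$$\frac1{2\pi}\int_{\mathbb R}\frac{\log(1+a|\xi|^d)}{\xi^2}\,d\xi=\frac{a^{1/d}}{\sin(\pi/d)}\qquad(a>0).$$

If $\mathbf C=c_0I$, then (5) splits into two scalar problems with $\sigma=c_0|\xi|^{-d}$. The first has $m=[\log(1+h|\xi|^d/c_0)]$, and so its value is $[h]\,[(h/c_0)^{1/d}]/\sin(\pi/d)$. The second is the same problem at $-z$. Also $a_\tau=e^{-\tau p}$ and $q^*=p^*$ in this case. Hence (6) reduces to (2).

For general $\mathbf C$, suppose that the second component $h_2$ of $\mathbf h$ does not jump at $z$. Maximizing (5) over $\hat{\mathbf F}_2$, frequency by frequency, leaves the scalar problem with
$$\sigma=\mathbf C_{11}|\xi|^{-d}-\frac{\mathbf C_{12}^2|\xi|^{-2d}}{h_2+\mathbf C_{22}|\xi|^{-d}}\asymp|\xi|^{-d}.$$
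The Schur determinant formula gives $m=[\log\det(I+|\xi|^d\mathbf C^{-1}\mathbf H)]$. Therefore
$$e(z)=\frac{[h]\,\big[\operatorname{tr}(\mathbf C^{-1}\mathbf H)^{1/d}\big]}{\sin(\pi/d)} .$$
Since $e(-z)=e(z)$, this proves (7). In both applications $m$ is $C^2$, and $m-m(\infty)$ and its derivatives are $O(|\xi|^{-d})$ at infinity, so the hypothesis of Lemma 3 holds.

## Appendix E. Error and convergence time: proofs of Theorems 1–3

By Appendix D, it suffices to prove (3), (4) and (1) with the general definitions (6) and with $q^*$.

**The error formula.** Put
$$\omega^2=\tau^{-2}s^{-1/d}\asymp\kappa^{-1}\tau^{-2-1/d}.$$
The remainder in Proposition 1 is $o(\omega)$, and $\|a_\tau g\|^2=B(\tau)$.

Let $\mu$ be $s^{1/d}$ times the spectral measure of $sT$ at $Y$. Then
$$\|Ae^{-\tau A}Y\|^2=\omega^2\int x^2e^{-2x}\,d\mu(x).$$
Consider any sequence of targets and times with $\tau\to\infty$. Since $E$ is bounded, we may pass to a subsequence along which $E\to E_\infty$. As $\kappa s^{-1/d}\asymp\tau^{-1/d}\to0$, Proposition 2 applies with $as$ in place of $s$, for every fixed $a>0$. It gives
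$$\int\frac{d\mu(x)}{1+ax}\longrightarrow E_\infty a^{-1/d}=E_\infty\frac{\sin(\pi/d)}\pi\int_0^\infty\frac{x^{1/d-1}}{1+ax}\,dx .$$
The measures $d\mu/(1+x)$ have bounded mass, and the functions $(1+x)/(1+ax)$ span a dense subspace of $C[0,\infty]$. We may therefore pass to the limit against $(1+x)x^2e^{-2x}$:
$$\int x^2e^{-2x}d\mu\longrightarrow E_\infty\frac{\sin(\pi/d)}\pi\int_0^\infty x^{1+1/d}e^{-2x}dx=\gamma_d\sin(\pi/d)\,E_\infty .$$
The sequence was arbitrary, so $\|Ae^{-\tau A}Y\|^2=(Q+o(1))\,\omega^2$ uniformly.

For the cross term, let $f=S^{-1}a_\tau$, so that $a_\tau g=Df+A(fg)$. Since $v$ is even, $\|fg\|\le C\sqrt B$. By (10) and (11),
$$
\begin{aligned}
|\langle a_\tau g,Ae^{-\tau A}Y\rangle|&\le\|Ae^{-\tau A}Df\|\,\|Y\|+\|fg\|\,\|A^2e^{-\tau A}Y\|\\
&\le C\kappa^{-1}e^{-c\tau}+C\sqrt B\,\kappa^{-1/2}\tau^{-2}=o(B+\omega^2).
\end{aligned}
$$
This proves (3) with $e^{-sT}g$ in place of $r_t$.

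To pass to discrete time, note that for $x\in[0,1]$,
$$(1-x)^{2t}=\big(1+O(t^{-1/3})\big)e^{-2tx}+O\big(e^{-t^{1/3}}\big),$$
as one sees by separating $x\le t^{-2/3}$ from $x>t^{-2/3}$. Apply this to the spectrum of $\eta T$. Since $t\ge c\tau$ and $\omega^2\ge ct^{-2-1/d}$, (3) follows.

**The first term.** The matrix $S_x$ is self-adjoint for the weights $p(x),p(-x)$. If these weights are equal, $(1,1)$ is an eigenvector with eigenvalue $p(x)$. Otherwise $S_x(1,1)^\top$ has unequal entries, so $(1,1)$ has a non-zero component along both eigenvectors. Pairing $x$ with $-x$ in (6), we get
$$\int v(x)\,\beta(x)\,e^{-2\tau q(x)}dx\le B(\tau)\le e^{-2q^*\tau},$$
where $\beta>0$ depends on the target only through the parity of $\kappa$.

For each $\zeta>0$ there is a set of positive measure on which $q\le q^*+\zeta$ and $\beta$ is bounded below. Over a regular family, the integral of $v$ over this set is bounded below. Hence, uniformly over the family,
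$$B(\tau)=e^{-2q^*\tau(1+o(1))}.\tag{18}$$

**The convergence time.** By (3) for large $\tau$, and by $\|r_t\|\le1$ otherwise, every target satisfies
$$\|r_t\|\le Ce^{-c\tau}+C\kappa^{-1/2}(1+\tau)^{-1-1/(2d)}\qquad(t\ge0).\tag{19}$$
This gives (4).

Now take a regular family, and let $s_0$ be the maximum in (1), with $q^*$ for $p^*$. Then $\lambda s_0\ge\log(1/\delta)/q^*\to\infty$. So (3) and (18) apply at $s=(1\pm\zeta)s_0$ for fixed $\zeta\in(0,1)$, and rounding $t$ to an integer is harmless.

At $s=(1+\zeta)s_0$ we have $B\le\delta^{2+2\zeta}$ and $Q\omega^2\le(1+\zeta)^{-2}\delta^2$. Hence $\|r_t\|<\delta$ for small $\delta$.

At $s=(1-\zeta)s_0$ we have either $B\ge\delta^{2-2\zeta+o(1)}$ or $Q\omega^2\ge(1-\zeta)^{-2}\delta^2$, according to which entry attains the maximum. Hence $\|r_t\|>\delta$ for small $\delta$. Since $\|r_t\|$ is non-increasing, (1) follows. ∎

## Appendix F. Finite training sets: proof of Theorem 4

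Let $\mathcal K$ be the reproducing kernel Hilbert space of $k$. Its norm, like the others, includes the average over $g$. Below, $\mathbb E_n$ denotes expectation over the sample. Put
$$U=I-\eta T,\qquad\hat U=I-\eta\hat T,\qquad W=T+s^{-1}I,\qquad N=s^{1-1/d}.$$
On $\mathcal K$, both $U$ and $\hat U$ are self-adjoint with spectrum in $[0,1]$, and $\|f\|\le\|W^{1/2}f\|_{\mathcal K}$.

Since $T\succeq p^*K$ on $\mathcal K$, the addition formula for harmonics gives
$$\|W^{-1/2}k_x\|_{\mathcal K}^2\le C\sum_\ell(1+\ell)^{d-2}\min(1,s\lambda_\ell)\le CN.\tag{20}$$
Hence, for any $f$ independent of the sample,
$$\mathbb E_n\|W^{-1/2}(T-\hat T)f\|_{\mathcal K}^2\le\frac{CN}n\|f\|^2.\tag{21}$$

**Step 1: operator bounds.** We use Minsker (2017, Theorem 3.1 and §3.2). Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le b$ and $\|\sum\mathbb EX_i^2\|\le\sigma^2$. Let $r$ be the ratio of the trace of $\sum\mathbb EX_i^2$ to its norm. Then, for $y>0$ with $y^2\ge\sigma^2+by/3$,
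$$\mathbb P\Big(\Big\|\sum X_i\Big\|>y\Big)\le14\,r\exp\Big(-\frac{y^2/2}{\sigma^2+by/3}\Big).$$

Take $X_i$ to be the direct sum of $W^{-1/2}(k_{x_i}\otimes k_{x_i}-T)W^{-1/2}$ and an independent symmetric scalar $\pm\sqrt N$. The scalar serves only to bound $r$. By (20) we may take $b=CN$ and $\sigma^2=CnN$, and we have $r\le CN$. Since $n/N$ is at least a positive power of $s$, the event
$$\|W^{-1/2}(T-\hat T)W^{-1/2}\|\le(\log t)^{-2}\tag{22}$$
has probability tending to one.

Write $\|X\|_W=\|W^{1/2}XW^{1/2}\|$. On the event (22) we have $W\preceq2(\hat T+s^{-1}I)$. Hence $\|\hat U^m\|_W$ and $\|U^m\|_W$ are at most $C/(m+1)$ for $m\le t$. The identity
$$\hat U^m-U^m=\eta\sum_{i<m}\hat U^{m-1-i}(T-\hat T)U^i\tag{23}$$
then gives $\|\hat U^m-U^m\|_W\le C/(m\log t)$ for $1\le m\le t$. Let $t'=\lceil t/2\rceil$. For $j<t'$, the spectral theorem bounds $\|U^{t-1-j}-U^t\|_W$ by $C(j+1)/t^2$. Therefore
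$$\|\hat U^{t-1-j}-U^t\|_W\le\frac C{t\log t}+\frac{C(j+1)}{t^2}.\tag{24}$$

**Step 2: the leading sampling error.** Let $f=hg/\lambda$, so that $Tf=g$ and $\eta\sum_{j<t'}r_j=f-U^{t'}f$. Put $\Xi=U^t(T-\hat T)f$.

Apply (23) with $m=t$ to $g$. Use (24) for $j<t'$, and the bound on $\|\hat U^m\|_W$ for $j\ge t'$. By (21), the expectation of $\|\hat r_t-r_t-\Xi\|$ on the event (22) is at most
$$C\sqrt{\frac Nn}\,\Bigg(\sum_{j<t'}\Big(\frac1{t\log t}+\frac{j+1}{t^2}\Big)\|r_j\|+\frac{\|U^{t'}f\|}t+\|r_{t'}\|\log t\Bigg).$$

We bound the three terms using (19).

- The sum is $O\big(1/(\tau\log t)+\tau^{-1-1/(2d)}\big)=o(1/\tau)$.
- Since $T$ is injective, $U^{t'}f=\eta\sum_{j\ge t'}r_j$. So the second term is $O(\tau^{-1-1/(2d)})=o(1/\tau)$.
- The third term is at most $C(e^{-c\tau}+\tau^{-1}t^{-1/(2d)})\log t$. This is $o(1/\tau)$ if $\tau\ge\sqrt{\log t}$. Otherwise (18) gives $B\ge e^{-C\sqrt{\log t}}$, so $\sqrt{N/n}\,\log t=o(\sqrt B)$.

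In all cases,
$$\|\hat r_t-r_t-\Xi\|=o_P\big(\sqrt B+\tau^{-1}\sqrt{N/n}\big).\tag{25}$$

**Step 3: its size.** We have $-\Xi=\frac1n\sum_i(\Xi_i-r_t)$, where the vectors $\Xi_i=f(x_i)U^tk_{x_i}$ are independent, with mean $r_t$ and $\mathbb E_n\|\Xi_i\|^2=V$. By (20), $\|U^tk_x\|^2\le CN/s^2$. Hence $\|\Xi_i\|^2\le CN/\tau^2$.

By the min–max principle and Lemma 1, the $i$-th eigenvalue of $T$ is comparable to $i^{-d/(d-1)}$. So at least $cN$ eigenvalues are comparable to $1/s$, and
$$\int\|U^tk_x\|^2p(x)\,dx=\operatorname{tr}(T^2U^{2t})\ge cN/s^2 .$$
By regularity and the pointwise upper bound, the set $\{v<\zeta\}$ carries at most half of this integral for a small fixed $\zeta$. Thus $V\asymp N/\tau^2$.

For any $\varphi$ independent of the sample, $\langle\Xi_i,\varphi\rangle=\mathbb E[f(x_i)(TU^t\varphi)(x_i)]$. Therefore
$$\mathbb E_n\langle\Xi_i,\varphi\rangle^2\le C\lambda^{-2}\|TU^t\varphi\|^2\le C\tau^{-2}\|\varphi\|^2 .$$
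Expanding $\|\Xi\|^2$ into diagonal and off-diagonal terms now gives
$$\mathbb E_n\|\Xi\|^2=\frac{V-\|r_t\|^2}n,\qquad\operatorname{Var}\|\Xi\|^2\le\frac C{\tau^4}\Big(\frac{N^2}{n^3}+\frac N{n^2}\Big),\qquad\mathbb E_n\langle\Xi,r_t\rangle^2\le\frac{C\|r_t\|^2}{n\tau^2}.$$
Since $n,N\to\infty$, Chebyshev's inequality yields
$$\|r_t+\Xi\|^2=(1+o_P(1))\Big(\|r_t\|^2+\frac Vn\Big).$$
Together with (25) and (3), this proves the theorem. ∎
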